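# Predictive Coding Learns to Be Sample Efficient in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) is thought to need fewer examples than backpropagation (BP) because its updates interfere less with what a network already knows. Existing guarantees of interference-free learning concern a single update, and they require rescaled updates or extreme layer precisions. We prove that standard PC removes interference by itself as it gains experience. In a linear network of any depth $L$ without a bottleneck, started from an explicit open set of weights, the cumulative squared interference is $O(H^{1-2/L}\log H)$. Here $H$ is the cumulative squared error plus the largest squared norm of the predictor. The bound holds for every bounded data sequence at finite learning rates, and its exponent is optimal. When inputs excite every direction and errors keep arriving, the error-weighted target alignment tends to one and the network learns like a one-layer delta rule. From suitably ordered weights, however ill-conditioned, PC then learns each new $d$-dimensional linear task to error $\delta$ from $O(d\log(1/\delta))$ examples, on average over tasks and independently of depth. From such weights, BP with small steps can fail for every fixed number of examples per task.

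## 1 Introduction

PC trains a network by letting its activities settle and then applying local weight updates [3, 4]. Song et al. [2] reported that it outperforms BP in online and continual learning. They attributed this to higher *target alignment*: the prediction moves more directly towards the target.

Oliviers, Lominadze and Bogacz [1] analysed this effect for one infinitesimal update of a deep linear network (DLN). They showed that alignment becomes perfect when each layer's update is rescaled by an activity-dependent factor. Two questions remain. First, their evidence for sample efficiency over whole trajectories is experimental. Second, they regard the rescaling as biologically implausible, and they leave open how a brain could reach high alignment without it.

This paper answers both questions for a broad class of DLNs. Each prediction error leaves a permanent trace in the relative sizes of neighbouring layers, and this trace reduces the interference caused by later errors. The network therefore learns how to learn, using only the ordinary PC rule. The proof allows the weights to move arbitrarily far from their initial values. It needs no large-width limit, no small-step limit and no alignment of singular vectors.

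### Summary of contributions

- We show that the quantity conserved by BP's gradient flow increases monotonically under PC, even at finite step size. We also bound the equilibrium activities for all time, from every initialisation.
- We bound the total interference of PC on arbitrary data sequences, with the optimal exponent (Theorem 1).
- We deduce that deep PC tracks the delta rule (Theorem 2). Its long-run sample complexity in continual learning is optimal in the dimension and independent of depth (Theorem 3).

## 2 Background and Related Work

### 2.1 Deep linear networks

A DLN has $L\ge2$ weight matrices $W_l\in\mathbb R^{d_l\times d_{l-1}}$. We write $W_{l:k}=W_l\cdots W_k$, with empty products equal to the identity, and call $F=W_{L:1}$ the predictor. The input dimension $d=d_0$ is arbitrary. We assume $d_1\ge\dots\ge d_L=m$, which includes the square networks of [1]. The Euclidean and Frobenius norms are written $|\cdot|$, and the operator norm is $\|\cdot\|$.

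BP's gradient flow conserves the *imbalance* $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ [6, 7]. At zero imbalance, the motion of $F$ depends only on $F$ and the current data [6], so earlier experience cannot otherwise improve the update. A suitable nonzero imbalance keeps layers from becoming singular and gives convergence on a fixed task [8, 9]. Our condition on the initialisation borrows this idea. Finite BP steps are known to shrink the imbalance [10].

### 2.2 Learning with predictive coding

At step $t$ the network receives inputs $x\in\mathbb R^{d\times b}$ and targets $y\in\mathbb R^{m\times b}$, one example per column. The batch size $b$ is arbitrary. We always assume $\|x\|,\|y\|\le1$. Any bounded stream can be brought to this form by scaling the data and the learning rate.

PC clamps the first and last layers to $x$ and $y$. It then minimises $\frac12\sum_l|x_l-W_lx_{l-1}|^2$ over the hidden activities. Let $x_l^*$ be the unique minimiser and let $\epsilon_l=x_l^*-W_lx_{l-1}^*$. The weights become

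$$W_l^+=W_l+\eta_t\,\alpha_l\,\epsilon_l\,x_{l-1}^{*\top}. \tag{1}$$

*Standard PC* has all $\alpha_l=1$. To cover more initialisations, we also allow constants $\alpha_l\in(0,1]$, fixed before training, with $\alpha_1=1$.

Write $r=y-Fx$ for the residual. Stationarity of the energy and a telescoping sum give [1]

$$\epsilon_l=W_{l+1}^\top\epsilon_{l+1}\quad(1\le l<L),\qquad r=\sum_{l=1}^LW_{L:l+1}\epsilon_l. \tag{2}$$

Thus $\epsilon_L=S^{-1}r$, where $S=\sum_lW_{L:l+1}W_{L:l+1}^\top$.

Innocenti et al. used $S$ to study saddles [11], and to show that PC approaches BP in suitably parameterised wide networks [12]. Alonso et al. related a rescaled form of PC to implicit gradient descent [13]. Kinghorn et al. [14] observed that weights leaving the clamped layer shrink during long training while the other weights grow, which slows inference. Our results identify a benefit of this drift.

### 2.3 Target alignment of learning

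A one-layer network trained by the delta rule [5] changes its predictor by $\eta_trx^\top$. On a single example, this moves the prediction straight towards the target and leaves predictions on orthogonal inputs unchanged. We define the *interference* $Z_t$ of a deep network by

$$F_{t+1}-F_t=\eta_t\,(r_tx_t^\top+Z_t). \tag{3}$$

Here and below, $x_t$ and $y_t$ denote the data at step $t$.

Target alignment $\mathrm{TA}_t$ is the cosine of the angle $\theta$ between $r_t$ and $(F_{t+1}-F_t)x_t$, taken to be zero if either vanishes. If $x_t^\top x_t=I$, as for a single unit input, then

$$|r_t|^2(1-\mathrm{TA}_t)\le2|Z_t|^2. \tag{4}$$

Indeed, for $\theta\le\pi/2$ we have $|Z_tx_t|\ge|r_t|\sin\theta$ and $1-\cos\theta\le\sin^2\theta$. Otherwise $|Z_tx_t|\ge|r_t|$.

The closest earlier results obtain alignment by modifying PC. Oliviers et al. [1] rescale the updates. Millidge et al. [15] obtain target propagation as a limit of the layer precisions. Bindra and Panwar [16] use a large precision contrast to confine plasticity to one layer and reduce interference. In this paper all precisions remain equal to one.

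## 3 Results

### 3.1 PC stores its past errors in the imbalance between layers

For $1\le l<L$, define

$$D_l=\alpha_{l+1}^{-1}W_{l+1}^\top W_{l+1}-\alpha_l^{-1}W_lW_l^\top .$$

> **Lemma 1 (Accumulation of errors).** A PC step with rate $\eta$ satisfies exactly
> $$D_l^+-D_l=\eta\,\epsilon_l\big(2I-\eta\alpha_lx_{l-1}^{*\top}x_{l-1}^*\big)\epsilon_l^\top+\eta^2\alpha_{l+1}\,x_l^*\epsilon_{l+1}^\top\epsilon_{l+1}x_l^{*\top}. \tag{5}$$

So the imbalance increases as long as the activities are not too large. Conversely, a lower bound on the imbalance keeps the activities bounded. These two facts sustain each other for all time.

> **Lemma 2 (Stability from every initialisation).** There is $K\ge1$, depending only on the initial network and the $\alpha_l$, with the following property. For every data sequence and all rates $0<\eta_t\le\eta_0:=K^{-2}$, every step satisfies
> $$\|x_l^*\|\le K,\qquad D_l^+\succeq D_l+\eta_t\epsilon_l\epsilon_l^\top. \tag{6}$$
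> For standard PC with all $D_l(0)\succeq0$, we can take $K=\eta_0=1$ at every depth.

Both lemmas are proved in Appendix A.

Let $\lambda_j$ denote the $j$-th largest eigenvalue. We call an initialisation **admissible** if

$$\gamma_l:=\sum_{k=1}^{l-1}\lambda_{d_{k+1}}\big(D_k(0)\big)>0\qquad\text{for }l=2,\dots,L. \tag{7}$$

This is an open condition. For standard PC, we call an initialisation **ordered** if $d_1=\dots=d_L$, $D_1(0)\succ0$ and all $D_l(0)\succeq0$. Ordered initialisations are admissible and have $\eta_0=1$. They can be arbitrarily ill-conditioned.

> **Proposition 1 (Examples).**
>
> (a) Standard PC is admissible if $W_2,\dots,W_L$ have orthonormal rows and $\|W_1\|<1$.
>
> (b) If $L=2$ and $d_1\ge d+m$, almost every initialisation of standard PC is admissible.
>
> (c) At any depth, almost every initialisation is admissible with $\alpha_l=\alpha^{l-1}$, for all $\alpha$ below a positive threshold that depends on it. This covers Gaussian and Kaiming initialisation.
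>
> (d) Let $d_1=\dots=d_L=m$, all $D_l(0)=0$ and $\operatorname{rank}F_0=m$. Run standard online PC with rates in $(0,1]$. If each of the first $m$ targets has a density given its input and the past, then the network is almost surely ordered after $m$ steps.

The proof is in Appendix B. Part (d) covers orthogonal initialisation and full-rank balanced networks, the usual model of a network pre-trained by BP.

### 3.2 Interference in PC is sublinear in the error

Define

$$\mathcal I_T=\sum_{t<T}\eta_t|Z_t|^2,\qquad \mathcal R_T=\sum_{t<T}\eta_t|r_t|^2,\qquad H_T=2+\mathcal R_T+\max_{t\le T}|F_t|^2 .$$

> **Theorem 1 (PC removes its own interference).** For every admissible initialisation there is a constant $C$ such that, for every data sequence, all rates $0<\eta_t\le\eta_0$ and every $T$,
> $$\mathcal I_T\le C\,H_T^{\,1-2/L}\log H_T .$$

Appendix C contains the proof. The constant depends only on the architecture, the initial weights and the $\alpha_l$. The data may be chosen by an adversary who sees the weights. With one hidden layer, the total interference is logarithmic.

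The mechanism is as follows. By (6), $W_2^\top W_2$ dominates the accumulated second moment of the first layer's errors, up to constants. Since $\epsilon_1=W_2^\top\epsilon_2$, the second layer's error is at most of the order of the first layer's error whitened by its own history. Such whitened errors have only logarithmic total squared size. Interference comes entirely from errors above the first layer, so it remains to bound the weights that amplify them. Their squared norms turn out to grow at most like $H_T^{1/L}$.

### 3.3 A deep PC network learns like a single layer

Now let the data be random, and suppose that for some $\mu>0$

$$\mathbb E\big[x_tx_t^\top\mid\text{data before step }t\big]\succeq\mu I. \tag{8}$$

The targets remain arbitrary. They may be noisy, nonlinear in the input, or drifting. Run the delta rule on the same data, and record its error:

$$U_0=F_0,\qquad U_{t+1}=U_t+\eta_t(y_t-U_tx_t)x_t^\top,\qquad \bar R_T=2+\mathbb E\sum_{t<T}\eta_t|y_t-U_tx_t|^2 .$$

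> **Theorem 2 (PC tracks the delta rule).** Assume (8), an admissible initialisation and deterministic rates $0<\eta_t\le\eta_0$. Then, with $C$ depending also on $\mu$,
> $$\mathbb E\,\mathcal I_T+\mathbb E\sum_{t<T}\eta_t|F_t-U_t|^2\le C\,\bar R_T^{\,1-2/L}\log\bar R_T .$$
> If $\bar R_T\to\infty$, then $\mathbb E\mathcal R_T/\bar R_T\to1$. If in addition $x_t^\top x_t=I$ for all $t$, then
> $$\frac{\mathbb E\sum_{t<T}\eta_t|r_t|^2\,\mathrm{TA}_t}{\mathbb E\sum_{t<T}\eta_t|r_t|^2}=1-O\big(\bar R_T^{-2/L}\log\bar R_T\big).$$

Appendix D contains the proof. When errors keep arriving, depth and weight conditioning affect only the lower-order part of PC's cumulative error. For a fixed noiseless linear teacher and a constant rate, $\bar R_T$ is bounded, and the theorem shows that PC converges to the teacher almost surely.

The theorem also covers whitened batches, where $x_tx_t^\top=I$. The delta-rule direction is then $y_tx_t^\top-F_t$, the natural-gradient direction of [1]. PC approaches it in the averaged sense above, with no decorrelation of the hidden layers and no limit on the batch size.

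### 3.4 PC becomes sample efficient in continual learning

Consider any sequence of tasks $V_1,V_2,\dots\in\mathbb R^{m\times d}$ with $\|V_k\|\le1$. Task $k$ is presented through $n$ single examples $(x,V_kx)$. The inputs are independent unit vectors with $\mathbb Exx^\top=I/d$. The learner is not told when the task changes. Its test error at the end of task $k$ is

$$\mathcal E_k=\mathbb E|F_{kn}-V_k|^2/d .$$

> **Theorem 3 (Sample complexity per task).** Let $0<\delta<1$. Run PC from an admissible initialisation with a constant rate $\eta\le\eta_0$, and let $n\ge(d/\eta)\log(32/\delta)$. Then for all $N\ge2$,
> $$\frac1N\sum_{k=1}^N\mathcal E_k\le\delta+C\,N^{-2/L}\log N,$$
> where $C$ depends neither on $N$ nor on the tasks. In particular, standard PC with $\eta=1$ and any ordered initialisation needs only $\lceil d\log(32/\delta)\rceil$ examples per task in the long run, at every depth.

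Appendix E contains the proof.

The dependence on $d$ is optimal among all learners. Take $m=d$ and independent Haar-distributed orthogonal tasks. Given $n<d$ examples, the conditional mean of $V_k$ vanishes on the orthogonal complement of the inputs. The expected test error is therefore at least $1-n/d$.

An elementary example shows that BP has no corresponding guarantee. In *reversal learning*, $V_k=(-1)^kI$ and the inputs are uniformly random standard basis vectors.

> **Proposition 2 (BP on reversals).** Start from diagonal square weights whose entries satisfy $0\le w_1<w_2\le\dots\le w_L$ in each coordinate. Train on reversals by online BP, with any rates such that each step changes $w_1$ by less than $\min_{l\ge2}w_l$ in absolute value. Then for every $n$,
> $$\liminf_{N\to\infty}\frac1N\sum_{k\le N}\mathcal E_k\ge\frac18 .$$
> For $W_1=0$ and $W_2=\dots=W_L=I$, the step condition holds whenever all rates are at most $1/(3L)$.

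The proof is in Appendix F. These initialisations are ordered, so PC learns the same reversals from $O(d\log(1/\delta))$ examples each. A constant BP rate above $2/L$ makes every exact solution linearly unstable.

### 3.5 The exponent is optimal and the initialisation matters

> **Proposition 3.** Consider standard PC with all widths equal to one.
>
> (a) There are an ordered initialisation and a data sequence for which $\eta=1$ gives $H_T\asymp T$ and $\mathcal I_T\ge c\sum_{t=1}^Tt^{-2/L}$, for some $c>0$ and all large $T$.
>
> (b) For $L=2$ and every constant rate $\eta\le1$, there is a nonempty open set of initialisations from which some data sequence gives $\mathcal I_T\asymp H_T\asymp T$.

The proof is in Appendix G. Theorem 1 is thus sharp for $L=2$ and sharp up to the logarithm for $L\ge3$. It cannot hold for almost every initialisation in general.

> **Takeaway: How can PC reach perfect target alignment without rescaling?** From an admissible initialisation, it only has to keep making errors. Noise and changes of task increase the imbalance, and the imbalance suppresses interference.

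## 4 Conclusion and Future directions

In DLNs, the interference-free learning that Oliviers et al. obtain by rescaling also emerges from the unmodified local rule. This turns their one-step account into a statement about whole trajectories and gives a sample-complexity bound. It also suggests a test that distinguishes PC from BP: exposure to unpredictable outcomes should reduce interference in later learning.

### 4.1 Limitations and future directions

The guarantees are long-run averages. The relative interference can decay as slowly as $T^{-2/L}$, and our constants grow quickly with depth. They do not explain advantages seen in the first few updates, and we report no simulations.

We assume exact inference, which becomes more costly as the weights grow. Bottlenecks and nonlinear layers are not covered. Interference is measured relative to the delta rule, so overlapping inputs still interact.

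Finally, for $L\ge3$ we cover Gaussian initialisation only with fixed layer-wise rates. Whether random noisy data almost surely carry standard PC into the admissible set remains open.

---

# Appendix

## A Proofs of Lemmas 1 and 2: monotone imbalance and bounded activity

**Proof of Lemma 1.** By (1) and (2), one step increases $\alpha_{l+1}^{-1}W_{l+1}^\top W_{l+1}$ by

$$\eta(\epsilon_lx_l^{*\top}+x_l^*\epsilon_l^\top)+\eta^2\alpha_{l+1}x_l^*\epsilon_{l+1}^\top\epsilon_{l+1}x_l^{*\top}.$$

Since $W_lx_{l-1}^*=x_l^*-\epsilon_l$, it increases $\alpha_l^{-1}W_lW_l^\top$ by

$$\eta(\epsilon_lx_l^{*\top}+x_l^*\epsilon_l^\top)-2\eta\epsilon_l\epsilon_l^\top+\eta^2\alpha_l\epsilon_lx_{l-1}^{*\top}x_{l-1}^*\epsilon_l^\top .$$

Subtracting gives (5). ∎

**Proof of Lemma 2.** We first bound the activities for any weights with $D_l\succeq D_l(0)$ for all $l$. Put $\rho^2=\max_l\max\{\alpha_{l+1}^{-1},\|D_l(0)\|\}\ge1$. Then $W_lW_l^\top\preceq\rho^2(W_{l+1}^\top W_{l+1}+I)$. So for every vector or matrix $z$,

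$$|W_l^\top z|\le\rho\,(|W_{l+1}z|+|z|). \tag{9}$$

For a unit vector $v\in\mathbb R^b$, the activities $x_l^*v$ are the equilibrium for the example $(xv,yv)$. It therefore suffices to treat $b=1$.

Put $a_l=|x_l^*|$ and $q_l=|W_{l+1}x_l^*|$. For $1\le l<L$, stationarity reads

$$(I+W_{l+1}^\top W_{l+1})x_l^*=W_lx_{l-1}^*+W_{l+1}^\top x_{l+1}^* .$$

Taking the inner product with $x_l^*$ gives

$$a_l^2+q_l^2\le|W_l^\top x_l^*|\,a_{l-1}+q_la_{l+1}. \tag{10}$$

*Standard PC with nonnegative imbalance.* Here $|W_l^\top x_l^*|\le q_l$, so

$$2a_lq_l\le a_l^2+q_l^2\le q_l(a_{l-1}+a_{l+1}).$$

If $q_l=0$, then $a_l=0$. In either case $2a_l\le a_{l-1}+a_{l+1}$. The sequence $(a_l)$ is convex, so $a_l\le\max(a_0,a_L)\le1$. Take $K=1$.

*General case.* From (9), (10) and $(a_l+q_l)^2\le2(a_l^2+q_l^2)$ we get

$$a_l+q_l\le2(\rho a_{l-1}+a_{l+1}). \tag{11}$$

By (2), $\langle x_l^*,\epsilon_l\rangle=\langle x_{l+1}^*,\epsilon_{l+1}\rangle-|\epsilon_{l+1}|^2$. Iterating this gives, for $l<L$,

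$$\langle x_l^*,\epsilon_l\rangle\le\langle y,\epsilon_L\rangle-|\epsilon_L|^2\le\tfrac14 .$$

Using (9) and (11),

$$a_l^2=\langle W_l^\top x_l^*,x_{l-1}^*\rangle+\langle x_l^*,\epsilon_l\rangle\le2\rho a_{l-1}(\rho a_{l-1}+a_{l+1})+\tfrac14 .$$

Let $M_l=\max(1,a_0,\dots,a_l)$. Then $M_l^2\le5\rho^2M_{l-1}M_{l+1}$ for $1\le l<L$. Also $M_0=1$ and $M_L=M_{L-1}$. Downward induction gives $M_l/M_{l-1}\le(5\rho^2)^{L-l}$. Hence $a_l\le K:=(5\rho^2)^{L(L-1)/2}$.

In both cases, (11) also gives $\|W_{l+1}x_l^*\|\le4\rho K$ for $1\le l<L$.

Finally, we induct over the steps. If $D_l\succeq D_l(0)$ for all $l$, then $\eta_t\|x_l^*\|^2\le1$ for all $l$. So (5) gives (6), and the hypothesis persists. ∎

Equation (5) also gives a bound used below:

$$\operatorname{tr}(D_l^+-D_l)\le2\eta_t|\epsilon_l|^2+\eta_t|\epsilon_{l+1}|^2. \tag{12}$$

## B Proof of Proposition 1: admissible initialisations

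Weyl's inequality gives

$$\lambda_{d_{l+1}}(D_l)\ge\alpha_{l+1}^{-1}\lambda_{\min}(W_{l+1}W_{l+1}^\top)-\alpha_l^{-1}\|W_l\|^2 .$$

In (a), the right side is positive for $l=1$ and zero otherwise. In (c), it is positive for small $\alpha$ whenever $W_2,\dots,W_L$ have full row rank.

In (b), the quadratic form of $D_1$ equals $|W_2z|^2$ on $\ker W_1^\top$. This kernel has dimension at least $m$. For almost every $W_2$, the form is positive definite on an $m$-dimensional subspace of it.

In (d), Lemma 2 applies with $K=1$, so both terms of (5) are positive semidefinite. Suppose $W_2(t)z=0$. Then $z^\top D_1(t)z\le0$, so the second term of (5) vanished on $z$ at every earlier step. This means $\epsilon_2x_1^{*\top}z=0$ at those steps. Hence $W_2(0)z=W_2(t)z=0$, and so $z=0$.

Thus $W_2$ stays invertible, and $D_l\succeq0$ makes all later layers invertible. It follows that $\epsilon_1=W_{L:2}^\top S^{-1}(y-Fx)$ is an invertible affine function of $y$. Almost surely its first $m$ values are linearly independent, and (6) gives $D_1(m)\succ0$. ∎

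## C Proof of Theorem 1: the interference bound

We write $\lesssim$ for inequality up to a constant depending only on the architecture, the initial weights and the $\alpha_l$. Fix $T$. Sums over time run over $t<T$, and time indices are omitted where clear. Put

$$\tau=2+\max_{t\le T,\ l}\|W_l(t)\|^2,\qquad e=|\epsilon_2|,\qquad H=H_T .$$

**Step 1: the upper layers stay non-singular.** Set $\gamma_1=0$. We claim that at all times

$$W_lW_l^\top\succeq\alpha_l\gamma_lI. \tag{13}$$

This is trivial for $l=1$. If it holds for $l$, then by (6)

$$\alpha_{l+1}^{-1}W_{l+1}^\top W_{l+1}\succeq\gamma_lI+D_l(0).$$

The $d_{l+1}$-th largest eigenvalue of the left side is the smallest eigenvalue of $\alpha_{l+1}^{-1}W_{l+1}W_{l+1}^\top$. It is at least $\gamma_{l+1}$, which proves the claim.

By admissibility, the bound (13) is positive for $l\ge2$. This is the only use of admissibility in the proof.

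Equations (2) and (13) give $|\epsilon_l|\lesssim e$ for $l\ge2$. Appendix A, (9) and $\epsilon_2=x_2^*-W_2x_1^*$ give

$$|x|,\ |y|,\ e\lesssim1,\qquad |x_l^*|,\ |W_{l+1}x_l^*|,\ |W_l^\top x_l^*|\lesssim1\quad(1\le l<L). \tag{14}$$

Passing from operator norms to Frobenius norms costs only the square root of a width, so the constants do not depend on the batch size.

**Step 2: errors above the first layer have logarithmic total size.** We use the log-determinant potential familiar from online learning [17]. Let $A=I+D_1-D_1(0)$. Then $A(0)=I$ and $A^+\succeq A+\eta\epsilon_1\epsilon_1^\top$. For a constant $c_1$,

$$I\preceq A\preceq c_1(W_2^\top W_2+I). \tag{15}$$

By (2), (13) and (15),

$$\operatorname{tr}(\epsilon_1^\top A^{-1}\epsilon_1)\ge c_1^{-1}\operatorname{tr}\big(\epsilon_2^\top W_2W_2^\top(W_2W_2^\top+I)^{-1}\epsilon_2\big)\gtrsim e^2 .$$

For $P\succeq0$ we have $\det(I+P)\ge1+\operatorname{tr}P$. Since $\eta e^2\lesssim1$,

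$$\log\det A^+-\log\det A\ge\log\big(1+\eta\operatorname{tr}(\epsilon_1^\top A^{-1}\epsilon_1)\big)\gtrsim\eta e^2 .$$

Sum over time and use $\|A(T)\|\lesssim\tau$. Together with the trace of (6), this gives

$$\sum\eta e^2\lesssim\log\tau,\qquad\sum\eta|\epsilon_1|^2\le\operatorname{tr}A(T)\lesssim\tau. \tag{16}$$

**Step 3: interference comes only from these errors.** Telescoping the product gives

$$F^+-F=\sum_{l=1}^LW_{L:l+1}(W_l^+-W_l)W^+_{l-1:1}.$$

Substitute (1) and subtract $\eta rx^\top$, with $r$ expanded as in (2). The $l=1$ term cancels, leaving

$$Z=\sum_{l=2}^LW_{L:l+1}\,\epsilon_l\,\big(\alpha_l(W^+_{l-1:1})^\top x_{l-1}^*-x\big)^\top. \tag{17}$$

For $1\le k<L$,

$$(W_k^+)^\top x_k^*=W_k^\top x_k^*+\eta\alpha_k\,x_{k-1}^*\,\epsilon_{k+1}^\top W_{k+1}x_k^*,$$

which has norm $\lesssim1$ by (14). So the bracket in (17) has norm $\lesssim\tau^{(l-2)/2}$. The factor before it has norm $\lesssim\tau^{(L-l)/2}e$. By (16),

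$$\mathcal I_T\lesssim\tau^{L-2}\log\tau. \tag{18}$$

It remains to prove that $\tau^L\lesssim H$.

**Step 4: a signal amplified by one layer is amplified by all later layers.** Let $1\le k\le L$ and $j=L-k+1$. We claim that for every vector or matrix $z$,

$$|W_kz|\lesssim|z|+|z|^{1-1/j}\,|W_{L:k}z|^{1/j}. \tag{19}$$

Assume $z\ne0$. Set $z_{k-1}=z$ and $z_l=W_lz_{l-1}$. Let $g_l=|z_l|/|z_{l-1}|$, with $0/0=0$. By (9),

$$|z_l|^2\le|W_l^\top z_l|\,|z_{l-1}|\le\rho\,(|z_{l+1}|+|z_l|)\,|z_{l-1}|.$$

Hence $g_l\le\rho(g_{l+1}+1)$, which also holds trivially if $z_l=0$. Therefore $g_k\lesssim1+\min_{l\ge k}g_l$. The minimum is at most the geometric mean $(|z_L|/|z|)^{1/j}$, which proves (19).

Taking $k=1$ in (19) gives

$$\|W_1(t)\|^2\lesssim H^{1/L}\qquad(t\le T). \tag{20}$$

Next, (2) gives $W_{L:2}\epsilon_1=r-\sum_{l\ge2}W_{L:l+1}\epsilon_l$. By (16),

$$\sum\eta|W_{L:2}\epsilon_1|^2\lesssim J:=H+\tau^{L-2}\log\tau .$$

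Apply (19) with $k=2$ and $z=\epsilon_1$, then Hölder's inequality and (16):

$$\sum\eta|W_2\epsilon_1|^2\lesssim\tau+\tau^{\frac{L-2}{L-1}}J^{\frac1{L-1}}. \tag{21}$$

**Step 5: growth of the first imbalance.** Let $\Gamma=A^+-A$. By (5), $0\preceq\Gamma\preceq2\eta\epsilon_1\epsilon_1^\top+Q$, where $Q\succeq0$ and $\operatorname{tr}Q\le\eta e^2$. By (15),

$$\operatorname{tr}(A\Gamma)\lesssim\eta\big(|W_2\epsilon_1|^2+|\epsilon_1|^2+\tau e^2\big).$$

Also $|\epsilon_1|^2=\langle\epsilon_2,W_2\epsilon_1\rangle\lesssim|W_2\epsilon_1|$, so

$$|\Gamma|^2\le(\operatorname{tr}\Gamma)^2\lesssim\eta\big(|W_2\epsilon_1|^2+e^2\big).$$

Sum the identity $|A^+|^2-|A|^2=2\operatorname{tr}(A\Gamma)+|\Gamma|^2$ over time. By (16) and (21),

$$|A(T)|^2\lesssim\tau\log\tau+\tau^{\frac{L-2}{L-1}}J^{\frac1{L-1}}. \tag{22}$$

**Step 6: closing the estimate.** Let $t\le T$. Monotonicity gives $\|D_1(t)\|\lesssim|A(T)|$. For $l\ge2$, (12) and (16) give $\|D_l(t)\|\lesssim\log\tau$. Since $\|W_{l+1}\|^2\lesssim\|W_l\|^2+\|D_l\|$, (20) yields

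$$\tau\lesssim H^{1/L}+|A(T)|+\log\tau .$$

Square this and insert (22):

$$\tau^2\lesssim H^{2/L}+\tau^{\frac{L-2}{L-1}}H^{\frac1{L-1}}+\tau\log\tau+\tau^{2-\frac2{L-1}}(\log\tau)^{\frac1{L-1}} .$$

At least one of the four terms is $\gtrsim\tau^2$. If it is the first or second, then $\tau^L\lesssim H$. If it is the third or fourth, then $\tau\lesssim1$. In every case

$$\tau^L\lesssim H. \tag{23}$$

Substituting (23) into (18) proves the theorem. ∎

## D Proof of Theorem 2: tracking the delta rule

Constants may now depend on $\mu$. Let $\mathbb E_t$ denote expectation given the data before step $t$. For fixed $T$ all variables are bounded, so all expectations are finite.

**The gap between the two learners.** Let $G_t=F_t-U_t$. By (3),

$$G_{t+1}=G_t(I-\eta_tx_tx_t^\top)+\eta_tZ_t .$$

We have $(I-\eta_tx_tx_t^\top)^2\preceq I-\eta_tx_tx_t^\top$. So (8) gives the usual Kaczmarz contraction [18]:

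$$\mathbb E_t|G_t(I-\eta_tx_tx_t^\top)|^2\le(1-\eta_t\mu)|G_t|^2. \tag{24}$$

Put $\nu_t^2=\mathbb E|G_t|^2$ and $\zeta_t^2=\mathbb E|Z_t|^2$. Minkowski's inequality gives $\nu_{t+1}\le(1-\eta_t\mu/2)\nu_t+\eta_t\zeta_t$. By convexity of the square,

$$\nu_{t+1}^2\le(1-\eta_t\mu/2)\nu_t^2+(2\eta_t/\mu)\zeta_t^2 .$$

Since $\nu_0=0$, summing gives

$$\sum_{t<T}\eta_t\nu_t^2\le4\mu^{-2}\,\mathbb E\mathcal I_T. \tag{25}$$

The two residuals differ by $G_tx_t$, so

$$\Big|\sqrt{\mathbb E\mathcal R_T}-\sqrt{\bar R_T-2}\Big|\le2\mu^{-1}\sqrt{\mathbb E\mathcal I_T}. \tag{26}$$

**The size of the predictor.** By (8) and $|y_t|\le\sqrt m$,

$$\sqrt\mu\,|F_t|\le(\mathbb E_t|r_t|^2)^{1/2}+\sqrt m .$$

Hence $f_t=\max\{|F_t|-\sqrt{m/\mu},\,0\}$ satisfies $\mu f_t^2\le\mathbb E_t|r_t|^2$. Also $f_{t+1}\le f_t+\eta_t(|r_t|+|Z_t|)$ and $\eta_t\le1$, so

$$f_{t+1}^2-f_t^2\le\eta_tf_t^2+2\eta_t(|r_t|+|Z_t|)^2 .$$

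The right side is nonnegative, so summing it bounds the maximum of $f_t^2$. This gives

$$\mathbb E\max_{t\le T}f_t^2\lesssim1+\mathbb E\mathcal R_T+\mathbb E\mathcal I_T .$$

With (26), we obtain $\mathbb EH_T\lesssim\bar R_T+\mathbb E\mathcal I_T$.

**Conclusion.** The function $\phi(h)=h^{1-2/L}\log h$ is increasing on $[1,\infty)$ and concave on $[\exp(L),\infty)$. Theorem 1 and Jensen's inequality give

$$\mathbb E\mathcal I_T\lesssim\phi\big(\exp(L)+\mathbb EH_T\big).$$

Since $\phi(h)=o(h)$, the last two bounds imply $\mathbb EH_T\lesssim\bar R_T$. Hence $\mathbb E\mathcal I_T\lesssim\phi(\bar R_T)$. The three claims follow from (25), (26) and (4), respectively. ∎

## E Proof of Theorem 3: continual learning

Condition (8) holds with $\mu=1/d$. Write $\bar r=y-Ux$ for the delta rule's residual. Since $\eta\le1$ and $|y|\le1$,

$$|U^+|^2-|U|^2\le\eta\big(2\langle\bar r,y\rangle-|\bar r|^2\big)\le\eta\big(2-|\bar r|^2/2\big).$$

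Summing gives $\bar R_T\le2+2|F_0|^2+4T$. Theorem 2 with $T=nN+1$ then gives

$$\sum_{k\le N}\nu_{kn}^2\le CN^{1-2/L}\log N, \tag{27}$$

where $C$ may depend on $n$ and $\eta$.

During task $k$ we have $U_{t+1}-V_k=(U_t-V_k)(I-\eta x_tx_t^\top)$. Put $V_0=0$ and

$$s_k^2=\mathbb E|U_{kn}-V_k|^2/d,\qquad q=(1-\eta/d)^{n/2}.$$

The contraction (24) and $|V_k-V_{k-1}|\le2\sqrt d$ give $s_k\le q(s_{k-1}+2)$. Our choice of $n$ gives $q^2\le\delta/32<1/4$, so $s_k\le4q+2^{-k}s_0$. Therefore

$$\mathcal E_k\le\big(4q+2^{-k}s_0+\nu_{kn}/\sqrt d\big)^2\le\delta+4^{1-k}s_0^2+4\nu_{kn}^2/d .$$

Averaging over $k$ and using (27) finishes the proof. ∎

## F Proof of Proposition 2: BP on reversals

The weights stay diagonal. Each coordinate is a scalar chain with output $p=w_1\cdots w_L$, updated only when its basis vector is shown. Fix one chain.

For $l\ge2$, let $h_l=\eta r\prod_{k\ne1,l}w_k$ when the chain is updated, and $h_l=0$ otherwise. BP changes $w_1$ by $h_lw_l$ and changes $w_l$ by $h_lw_1$. The step condition says that $|h_l|<1$. With $u_l=w_l+w_1$ and $v_l=w_l-w_1$,

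$$u_l^+=(1+h_l)u_l,\qquad v_l^+=(1-h_l)v_l .$$

Both stay positive, and $u_lv_l=w_l^2-w_1^2$ is multiplied by $1-h_l^2$.

Say the chain *solves* task $k$ if $|p-(-1)^k|<1/2$ at its end. At such a time $|w_1|^L\le3/2$, so all weights are bounded by a constant. Hence $|w_1|\ge c$ for a constant $c>0$.

Suppose the chain solves tasks $2j$ and $2j+1$. After the first we have $u_l\ge2c$, and after the second $v_l\ge2c$. Since $v_l$ at most doubles in a step, $u_lv_l\ge4c^22^{-n}$ at the end of task $2j$.

If this happens for infinitely many $j$, then $u_lv_l$ has a positive limit, so $h_l\to0$ for every $l$. For these $j$, the weights then change by $o(1)$ during task $2j+1$. This is impossible, because $w_1$ moves from at least $c$ to at most $-c$.

So each chain eventually fails at least one task in every pair, with squared error at least $1/4$. Averaging over chains and applying Fatou's lemma gives the bound $1/8$.

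**Small rates.** From $W_1=0$ and $W_2=\dots=W_L=I$, all upper weights of a chain share one value $w$. We show by induction that $|w_1|<w$, $w^2-w_1^2\le1$ and $|p|\le1$.

On this set, $w^{2L-2}\le2L$. This is immediate if $w^2\le1+1/L$, and otherwise it follows from $w_1^2>1/L$ and $|p|\le1$. Also $|w_1|w^{L-2}\le1$. Hence $|\nabla p|^2\le3L$, and $|h_l|\le2\eta\sqrt{2L}<1$ when $\eta\le1/(3L)$. The first two conditions therefore persist along the update segment.

Along this segment, while $p$ has the sign opposite to the target, both $|w_1|$ and $w$ decrease. So $p$ cannot leave $[-1,1]$ on that side. It cannot pass the target either, since it moves by at most $3L\eta|r|\le|r|$ while it remains in $[-1,1]$. This completes the induction.

Finally, at an exact solution $|\nabla p|^2=\sum_lw_l^{-2}\ge L$, by the arithmetic–geometric mean inequality. Rates above $2/L$ are therefore linearly unstable. ∎

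## G Proof of Proposition 3: sharpness

**(a)** Take $w_1=0$, $w_2=\dots=w_L=1$, $x_t=1$ and $y_t=(-1)^t$. Then $U_t=y_{t-1}$ for $t\ge1$, so $\bar R_T\asymp T$. Appendix D gives $H_T\lesssim T$ and $\sum_{t<T}|F_t-U_t|^2=o(T)$.

Let $\mathcal G$ be the set of $t\ge1$ with $|F_t-U_t|\le1$ and $|F_{t+1}-U_{t+1}|\le1$. It has density one. On $\mathcal G$ we have $|r_t|\ge1$ and $|F_t|,|F_{t+1}|\le2$. In particular $H_T\asymp T$.

For $l\ge2$ we have $w_l^2\ge D_1\ge1$, so $|\epsilon_l|\le|\epsilon_1|$ and $|w_1|\le|F|$. Suppose $D_1$ stayed bounded. Then $\sum_t\epsilon_1^2<\infty$ by (6), and every $D_l$ would be bounded by (12). All weights would be bounded on $\mathcal G$, and (2) would force $r_t\to0$ there. This is a contradiction.

Hence $w_l^2\to\infty$ for $l\ge2$. By (14), $x_l^*\to0$ for $1\le l<L$. On $\mathcal G$ we have $|W^+_{l-1:1}|\le|F_{t+1}|\le2$ for $l\ge2$, so each bracket in (17) tends to $-1$.

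For $l\ge2$, the term $W_{L:l+1}\epsilon_l$ equals $w_l^{-2}$ times the term with index $l-1$. Comparing (17) with (2), and using (23), we obtain along $\mathcal G$

$$|Z_t|\sim|r_t|/w_2^2\gtrsim t^{-1/L}.$$

Summing the squares over a set of density one gives the claim.

**(b)** Keep $x_t=1$. Suppose $0<w_1<1$ and $w_2=\eta cw_1$ with $0<c\le2/5$. These states contain a nonempty open set.

The equation $c+\lambda+\eta c\lambda^2=0$ has a root $\lambda\in[-1/2,-c]$. Present the target $y=w_1w_2+(1+w_2^2)\lambda$, which lies in $[-1,1]$. Then $\epsilon_2=\lambda$, and (1) gives

$$w_2^+=0,\qquad w_1^+=(1+\eta^2c\lambda)\,w_1 .$$

Next present $y=2/5$. This leaves $w_1$ unchanged and sets $w_2=\frac25\eta w_1$, so the cycle can be repeated with $c=2/5$.

Under repetition, $w_1\to0$ geometrically and $F_t\to0$. On every second step $r_t=2/5$, and $Z_t\to-2/5$ along these steps. All residuals and all $Z_t$ are bounded, so $\mathcal I_T\asymp H_T\asymp T$. ∎
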